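\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{On the best constant in the infimum convolution inequality\\ for sums of log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $\beta(\mu)$ be the best constant in the infimum convolution inequality of Lata{\l}a and Wojtaszczyk. We prove that for every measure $\mu$ on $\R^d$ with a log-concave density, $\beta(\mu^{*n})=1+\kappa(\mu)/n+o(1/n)$, where $\kappa(\mu)$ is given by an explicit formula. The error is at most $\eta/n$ once $n\geq(2d/\eta)^C$, with $C$ universal. The coefficient $\kappa(\mu)$ vanishes exactly for symmetric measures. It is at most $1$ on the line and at most $2$ in every dimension, and both bounds are optimal. Thus the infimum convolution conjecture holds, with a constant that is sharp to first order, for sums of polynomially many (in $d$) independent copies of an arbitrary log-concave vector.
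\end{abstract}

\textbf{Keywords} infimum convolution inequality, property $(\tau)$, log-concave measures, Cram\'er transform, sums of independent vectors

\section{Introduction}

B. Maurey \cite{Mau} derived concentration of measure from property $(\tau)$, an inequality for a measure and a cost function which passes to products. R. Lata{\l}a and J.O. Wojtaszczyk \cite{LW} observed that linear test functions bound every convex cost for $\mu$ by the Cram\'er transform $\Lambda^*_{\ov\mu}$ of the symmetrization of $\mu$. One says that $\mu$ satisfies $\IC(\beta)$ if the cost $\Lambda^*_{\ov\mu}(\cdot/\beta)$ works, and we write $\beta(\mu)$ for the infimum of such $\beta$. The equality $\beta(\mu)=1$ means that linear functions are extremal. Lata{\l}a and Wojtaszczyk conjectured that $\beta(\mu)$ is bounded by a universal constant for symmetric log-concave $\mu$, and proved this for product measures and for $\ell_p$ balls. For general log-concave measures the bounds that we know of grow with the dimension (see \cite{LN}). A version for convex test functions is studied in \cite{SST}.

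M. Ma{\l}ogrosz \cite{Mal} investigated the value of $\beta(\mu)$. It equals $1$ for Gaussian measures, whereas both exponential distributions satisfy $\IC(2)$ and fail $\IC(1)$. He also showed that $\IC(\beta)$ is preserved by convolution, so that $\beta(\mu^{*n})\leq\beta(\mu)$. This leaves two questions. What prevents linear functions from being extremal, and how much of the obstruction survives summation? The central limit theorem does not decide this, since property $(\tau)$ involves sets of arbitrarily small measure and the cost records all large deviations of $\mu$.

We answer both questions to first order for every log-concave $\mu$ on $\R^d$. We show that
\[
\beta(\mu^{*n})=1+\frac{\kappa(\mu)}{n}+o\Big(\frac1n\Big),
\]
with an error of at most $\eta/n$ for $n\geq(2d/\eta)^C$ (Theorem \ref{t:main}). The number $\kappa(\mu)$ measures the mismatch between the covariances of opposite exponential tilts of $\mu$. It vanishes exactly when $\mu$ is symmetric, and its supremum over all dimensions is $2$ (Theorem \ref{t:kappa}). Among product measures the maximum is $1$ and is attained by the exponential distribution, which is therefore not the worst case in high dimension. In the above range of $n$ the conjectured inequality holds for $\mu^{*n}$ with constant $1+(2+\eta)/n$, with no symmetry or product structure assumed (Corollary \ref{c:main}). We do not remove the restriction on $n$: the case $n=1$ is the conjecture itself.

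The closest earlier results on sums concern the Poincar\'e inequality, which is the linearization of property $(\tau)$. Johnson \cite{Joh} and Courtade \cite{Cou} proved that the Poincar\'e constant, when finite, converges along the central limit theorem. We are not aware of an earlier proof that $\beta(\mu^{*n})\to1$.

The formula for $\kappa$ has a simple meaning. A linear test function produces two opposite tilts of $\mu$. If their covariances differ, a quadratic correction gains a factor $e^{G}$ which does not depend on $n$, while raising $\beta$ from $1$ to $1+k/n$ loses a factor $e^{-kP}$. The main work is to show that no other function does better. We localize a hypothetical counterexample near two opposite tilts, treat it there by optimal transport in the tilt parameter, and remove the tails by truncation. The dimension-free bound on $\kappa$ rests on the recent third moment estimate of Letwin \cite{Let} and Bizeul \cite{Biz}, which builds on Chen and Klartag \cite{CK}. Its sharpness is shown with the suspension construction of Bizeul, Klartag and Lehec \cite{BKL}.

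\subsection{Notation}
Throughout, $\mu$ is a probability measure on $\R^d$ with a log-concave density. It is \emph{symmetric} if it is invariant under the reflection in its barycenter, and \emph{isotropic} if it is centered with covariance $\Id$. The letters $c,C$ denote positive universal constants. We also write
\begin{itemize}
\item $B(x,r)$ for the closed Euclidean ball, and $B_U(r)=\{U\leq r\}$ for a cost $U$;
\item $\ov\mu$ for the law of $X-X'$, where $X,X'$ are independent with law $\mu$;
\item $\Lambda(\theta)=\ln\int e^{\ip\theta x}d\mu(x)$, $\Omega=\{\Lambda<\infty\}$ and $\ov\Lambda(\theta)=\Lambda(\theta)+\Lambda(-\theta)$;
\item $I=\Lambda^*$ and $W=\ov\Lambda{}^*=\Lambda^*_{\ov\mu}$ for the Legendre transforms;
\item $d\mu_\theta=e^{\ip\theta x-\Lambda(\theta)}d\mu$ for the tilts, with mean $\nabla\Lambda(\theta)$ and covariance $A_\theta=\nabla^2\Lambda(\theta)$;
\item $m_S$ for a measure $m$ conditioned on a set $S$;
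\item $\nu_+$ for the one-sided exponential distribution.
\end{itemize}

\section{Preliminaries}

\subsection{Property $(\tau)$ and IC}

\begin{defi}
Let $U\colon\R^d\to[0,\infty]$ and $U(0)=0$. A pair $(f,g)$ of bounded measurable functions is \emph{$U$-admissible} if $g(x)-f(y)\leq U(x-y)$ for all $x,y$. For a probability measure $m$ put
\[
Z_m(f,g)=\int e^g\,dm\int e^{-f}dm .
\]
The pair $(m,U)$ has \emph{property $(\tau)$} if $Z_m(f,g)\leq1$ for all $U$-admissible pairs. The measure $\mu$ satisfies $\IC(\beta)$ if $(\mu,W(\cdot/\beta))$ has property $(\tau)$.
\end{defi}

The largest admissible $g$ is the infimum convolution of $U$ and $f$, so this is the usual definition. By \cite{LW,Mal} we have $\beta(\mu)\geq1$, and $\IC(\beta)$ is preserved by affine maps and by products. Clearly it implies $\IC(\beta')$ for $\beta'>\beta$.

\subsection{Log-concave measures}

We use the following standard facts freely (see \cite{BGVV,BE}). The set $\Omega$ is open, and $\nabla\Lambda$ maps it diffeomorphically onto the interior of the support of $\mu$. This interior is the set $\{I<\infty\}$, and the inverse map is $x\mapsto\theta_x:=\nabla I(x)$. The same holds for $\ov\Lambda$ and $W$. A real log-concave variable $Y$ with mean $0$ and variance $1$ satisfies, for all $a,t\in\R$,
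\begin{equation}\label{e:1d}
\E e^{c|Y|}\leq2,\qquad \E|Y-a|\geq c,\qquad |\E e^{itY}|\leq(1+ct^2)^{-1/2}.
\end{equation}
Hence for isotropic $\mu$ we have $\Lambda(\theta)\geq c\min(|\theta|^2,|\theta|)$ and $I(x)\geq c\min(|x|^2,|x|)$ everywhere, while $W(x)\leq I(x)\leq C|x|^2$ for $|x|\leq c$.

We also quote two deeper results.

\begin{prop}[\cite{Let,Biz}; \cite{BE} for $d=1$]\label{p:third}
Let $X$ be an isotropic log-concave vector in $\R^d$, let $|e|=1$ and $\mathcal T(e)=\E\ip Xe X\otimes X$. Then $\|\mathcal T(e)\|_\HS^2\leq8$. If $d=1$, then $\mathcal T(e)^2\leq4$.
\end{prop}

\begin{prop}[\cite{Bob}]\label{p:bob}
Let $m$ be a log-concave probability measure, $A$ a Borel set with $m(A)=s$, and $m^+(A)$ its Euclidean boundary measure (the lower Minkowski content). For every $R>0$,
\[
2R\,m^+(A)\geq s\ln\frac1s+(1-s)\ln\frac1{1-s}+\ln m(B(0,R)).
\]
\end{prop}

\section{Results}

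\subsection{IC for convolution powers}

For $\theta\in\Omega\cap(-\Omega)$ define
\[
G(\theta)=\ln\frac{\det\frac12(A_\theta+A_{-\theta})}{\sqrt{\det A_\theta\det A_{-\theta}}},\qquad
P(\theta)=\ip\theta{\nabla\ov\Lambda(\theta)}=\int_{-1}^1\ip{A_{s\theta}\theta}\theta\,ds,
\]
and put
\[
\kappa(\mu)=\sup_{\theta\neq0}\frac{G(\theta)}{P(\theta)}.
\]
This number is invariant under invertible affine maps.

\begin{theo}\label{t:main}
There is a universal constant $C$ with the following property. Let $\mu$ have a log-concave density on $\R^d$, let $0<\eta\leq1$ and $n\geq(2d/\eta)^C$. Then $\mu^{*n}$ satisfies $\IC(1+(\kappa(\mu)+\eta)/n)$, and
\[
\Big|\beta(\mu^{*n})-1-\frac{\kappa(\mu)}n\Big|\leq\frac\eta n .
\]
\end{theo}

\begin{theo}\label{t:kappa}
For measures with log-concave densities the following hold.
\begin{enumerate}
\item $0\leq\kappa(\mu)\leq2$, and $\kappa(\mu)=0$ if and only if $\mu$ is symmetric.
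\item If $\mu$ is a product of one-dimensional measures, then $\kappa(\mu)\leq1=\kappa(\nu_+)$.
\item The supremum of $\kappa(\mu)$ over all $d$ and all $\mu$ equals $2$.
\end{enumerate}
\end{theo}

\begin{cor}\label{c:main}
Under the assumptions of Theorem \ref{t:main}, $\mu^{*n}$ satisfies $\IC(1+(2+\eta)/n)$. In particular, for all Borel sets $A,B$,
\[
\mu^{*n}(A)\,\mu^{*n}(B)\leq\exp\Big(-n\inf_{x\in A,\,y\in B}\Lambda^*_{\ov\mu}\Big(\frac{x-y}{n+2+\eta}\Big)\Big).
\]
For symmetric $\mu$ one may replace $2+\eta$ by $\eta$. For products of one-dimensional log-concave measures, in any dimension, one may replace it by $1+\eta$ as soon as $n\geq(2/\eta)^C$.
\end{cor}

\begin{proof}
Combine the two theorems, and tensorize for the last claim. The Cram\'er transform of the symmetrization of $\mu^{*n}$ is $nW(\cdot/n)$. For the inequality on sets take $f=0$ on $B$ and $f=L$ elsewhere, and let $L\to\infty$.
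\end{proof}

\begin{rem}
For two opposite half-spaces the product of the Chernoff bounds gives this inequality with $n$ in place of $n+2+\eta$. So that estimate extends to arbitrary sets at the price of about two summands. Linearizing property $(\tau)$ as in \cite{Mau} also shows that, for isotropic $\mu$ and $n$ in the same range, the normalized sum has Poincar\'e constant at most $(1+(2+\eta)/n)^2$.
\end{rem}

\subsection{The coefficient $\kappa$}

\begin{proof}[Proof of Theorem \ref{t:kappa}]
Let $e^{\ell_1},\dots,e^{\ell_d}$ be the eigenvalues of $A_{-\theta}^{-1}A_\theta$. Then
\begin{equation}\label{e:cosh}
G(\theta)=\sum_i\ln\cosh(\ell_i/2)\leq\frac18\sum_i\ell_i^2 .
\end{equation}
Thus $G\geq0$, and $G\equiv0$ exactly when $A_\theta\equiv A_{-\theta}$. For centered $\mu$ this means that $\Lambda$ is even near $0$, that is, $\mu$ is symmetric.

Put $A(s)=A_{s\theta}$. Proposition \ref{p:third}, applied to the isotropic image of $\mu_{s\theta}$, gives
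\[
\|A^{-1/2}A'A^{-1/2}\|_\HS^2\leq8\ip{A\theta}\theta .
\]
The left side is the squared speed of the curve $A(s)$ in the Riemannian metric on positive definite matrices. The distance between its endpoints is $(\sum\ell_i^2)^{1/2}$ \cite[Chapter 6]{Bha}. By the Cauchy--Schwarz inequality on $[-1,1]$ we get $\sum\ell_i^2\leq16P(\theta)$, so $G\leq2P$. For $d=1$ the same argument gives $G\leq P$. This passes to products, since $G$ and $P$ are additive.

For isotropic $\mu$ we have $A_{te}=\Id+t\mathcal T(e)+O(t^2)$. Letting $t\to0$ in \eqref{e:cosh} gives
\begin{equation}\label{e:small}
\kappa(\mu)\geq\tfrac14\|\mathcal T(e)\|_\HS^2 .
\end{equation}
The third central moment of $\nu_+$ is $2$, so $\kappa(\nu_+)=1$.

For the last part we use suspension \cite{BKL}. Take the law with density proportional to $e^{-y-\varepsilon y^2}$ on $(0,\infty)$ and normalize it to have mean $0$ and variance $1$. The resulting variable $Y$ has density $e^{-V}$, with $V''$ a positive constant on a half-line. Moreover $\sigma^2=\operatorname{Var}(Y^2)\to8$ as $\varepsilon\to0$. Let $Y_1,\dots,Y_N$ be independent copies of $Y$, let $R$ be independent of them with density $e^{-|r|/\varepsilon}/(2\varepsilon)$, and put
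\[
F(y)=\frac1{\sigma\sqrt N}\sum_i(y_i^2-1),\qquad S=F(Y_1,\dots,Y_N)+R .
\]
The potential of $(Y_1,\dots,Y_N,S)$ is, up to a constant, the maximum of the two functions $\sum V(y_i)\pm(s-F(y))/\varepsilon$. Both are convex for large $N$, so this vector is log-concave. Choose an isotropic linear image whose first $N$ coordinates are the $Y_i$. Then $S/\sqrt{1+2\varepsilon^2}$ is its marginal in some unit direction $e$, and
\[
\|\mathcal T(e)\|_\HS^2\geq\frac{\sum_i(\E SY_i^2)^2}{1+2\varepsilon^2}=\frac{\sigma^2}{1+2\varepsilon^2}.
\]
Now use \eqref{e:small} and let $\varepsilon\to0$.
\end{proof}

\subsection{The density of the mean}

The rest of the paper proves Theorem \ref{t:main}. We may assume that $\mu$ is isotropic, and we write $\kappa=\kappa(\mu)$. Let $m$ be the law of the mean of $n$ independent vectors with law $\mu$, and let $p$ be its continuous log-concave density. Then $\mu^{*n}$ satisfies $\IC(1+k/n)$ if and only if $(m,U_k)$ has property $(\tau)$, where
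\[
U_k(z)=nW\Big(\frac z{1+k/n}\Big).
\]
We only consider $0\leq k\leq3$.

\textbf{Convention.} The letter $Q$ denotes a number between $1$ and $(2d\ln n/\eta)^C$, which may change from line to line. If $Q$ occurs both in a hypothesis and in a conclusion, the exponent in the conclusion depends only on the exponents in the hypothesis. We make finitely many such steps. Therefore a large enough exponent in the assumption $n\geq(2d/\eta)^C$ makes every quantity $Qn^{-a}$ that occurs, with $a>0$ fixed, as small as we wish.

Put $D(\theta)=\ip\theta{\nabla\Lambda(\theta)}$ and call $\theta\in\Omega$ \emph{moderate} if $D(\theta)\leq Q$. Note that $D\geq\Lambda\geq0$ and $P(\theta)=D(\theta)+D(-\theta)$. In particular $P(\theta)\geq c\min(|\theta|^2,1)$, and $P(\theta)\leq Q$ means that both $\theta$ and $-\theta$ are moderate.

\begin{lem}\label{l:mod}
For $\theta\in\Omega$ and $D=D(\theta)$,
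\[
|\theta|+|\nabla\Lambda(\theta)|\leq C(1+D),\qquad c(1+D)^{-2}\Id\leq A_\theta\leq C(1+D)^2\Id .
\]
If $\theta$ is moderate, then $B(\theta,1/Q)$ consists of moderate points. The derivatives up to order $8$ of $\Lambda$ on this ball, and of $I$ on $B(\nabla\Lambda(\theta),1/Q)$, are bounded by $Q$. If $P(\theta)\leq Q$, the same is true of $W$ on $B(\nabla\ov\Lambda(\theta),1/Q)$.
\end{lem}

\begin{proof}
The bound on $|\theta|$ follows from $D\geq\Lambda(\theta)$. The relative entropies $H(\mu_\theta|\mu)$ and $H(\mu|\mu_\theta)$ add up to $D$. Fix a unit vector $e$, and let $a$ and $\sigma^2$ be the mean and variance of $\ip xe$ under $\mu_\theta$. The inequality $\int\phi\,d\alpha\leq H(\alpha|\alpha')+\ln\int e^\phi d\alpha'$ and \eqref{e:1d} give
\[
c\int|\ip xe|\,d\mu_\theta\leq1+D,\qquad \frac c\sigma\int|\ip xe-a|\,d\mu\leq1+D .
\]
By \eqref{e:1d} the first integral is at least $c(|a|+\sigma)$ and the second is at least $c$. This proves the displayed estimates.

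Applying \eqref{e:1d} to $\mu_\theta$ shows that for $|\xi|\leq c/(1+D)$ we have $\theta+\xi\in\Omega$ and $|\nabla\Lambda(\theta+\xi)|\leq C(1+D)$. Hence $D(\theta+\xi)\leq C(1+D)^2$. The derivatives of $\Lambda$ of order $j\geq2$ are cumulants of $\mu_\theta$, so they are bounded by $C_j\|A_\theta\|^{j/2}$. The claims about $I$ and $W$ follow from the inverse function theorem, as $\nabla I=(\nabla\Lambda)^{-1}$ and $\nabla W=(\nabla\ov\Lambda)^{-1}$.
\end{proof}

Let $q(\theta)=p(\nabla\Lambda(\theta))\det A_\theta$ be the density of $\theta_x$ under $m$, and let $h(\theta)=I(\nabla\Lambda(\theta))$. The next lemma is a form of the saddlepoint approximation \cite{Dan}; see \cite{Kat} for high-dimensional versions. We prove it because we need two derivatives of the error.

\begin{lem}\label{l:clt}
Write $q(\theta)=(n/2\pi)^{d/2}(\det A_\theta)^{1/2}e^{-nh(\theta)+r(\theta)}$. At moderate points, $r$ and its first two derivatives are bounded by $Qn^{-1/2}$.
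\end{lem}

\begin{proof}
Let $\psi_\theta$ be the characteristic function of the centered version of $\mu_\theta$. Tilting and Fourier inversion give
\[
e^{r(\theta)}=(2\pi)^{-d/2}(\det A_\theta)^{1/2}\int\psi_\theta(t/\sqrt n)^n\,dt .
\]
By \eqref{e:1d} and Lemma \ref{l:mod} we have $|\psi_\theta(t)|\leq(1+|t|^2/Q)^{-1/2}$. Differentiation under the integral sign bounds the first two $\theta$-derivatives of $\psi_\theta(t)$ by $Q(1+|t|)^2$. So the integrand and its first two $\theta$-derivatives are at most
\[
Qn^2(1+|t|)^2\big(1+|t|^2/(Qn)\big)^{-(n-2)/2}.
\]
For $R^2\leq n$ the region $|t|>R$ therefore contributes at most $\exp(Q-R^2/Q)$, prefactor included. We choose $R\leq Q$ so that this is below $1/n$, and so that the same holds for the Gaussian integrand $e^{-\ip{A_\theta t}t/2}$.

By \eqref{e:1d}, $\Lambda$ extends holomorphically, with a bound $Q$, to a complex ball of radius $1/Q$ about $\theta$. For $|t|\leq R$ Taylor's formula gives
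\[
n\ln\psi_\theta(t/\sqrt n)=-\tfrac12\ip{A_\theta t}t+O(Qn^{-1/2}),
\]
with the same bound on two $\theta$-derivatives of the error. The Gaussian integral, with its prefactor, is identically $1$. The lemma follows.
\end{proof}

In particular $p\geq e^{-Q}$ on $B(0,n^{-1/2})$. Chernoff's bound, applied to each coordinate, gives
\begin{equation}\label{e:tail}
m(|x|>t)\leq2d\exp\big(-cn\min(t^2/d,\,t/\sqrt d)\big).
\end{equation}

\begin{lem}\label{l:glob}
If $1+n^{-2}\leq b\leq2$, then $p(x)\leq\exp(Q-bnI(x/b))$ for all $x$.
\end{lem}

\begin{proof}
Fix $\theta\in\Omega$ and consider the points $x/b+(1-1/b)y$ with $|y|\leq n^{-1/2}$ and $\ip\theta y\geq0$. They fill a set of volume at least $e^{-Q}$, on which $p\geq p(x)^{1/b}e^{-Q}$ by log-concavity. This set lies in the half-space $\{\ip\theta\cdot\geq\ip\theta{x/b}\}$, whose measure is at most $\exp(-n\ip\theta{x/b}+n\Lambda(\theta))$. It remains to optimize over $\theta$.
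\end{proof}

For a pair $(f,g)$ put $\alpha_1(\xi)=e^{g(\nabla\Lambda(\xi))}q(\xi)$ and $\alpha_2(\zeta)=e^{-f(\nabla\Lambda(\zeta))}q(\zeta)$. On the interior of the support, $U_k$-admissibility is equivalent to
\begin{equation}\label{e:adm}
\alpha_1(u+v)\,\alpha_2(u-v)\leq F_k(u,v)^2,
\end{equation}
where
\[
F_k(u,v)=\exp\Big(\tfrac12U_k\big(\nabla\Lambda(u+v)-\nabla\Lambda(u-v)\big)\Big)\sqrt{q(u+v)\,q(u-v)} .
\]
The function $F_k$ is even in $v$, and $F_k(u,0)=q(u)$. Let $\Sigma_v=\frac12(A_v^{-1}+A_{-v}^{-1})$, and let $\gamma_v$ be the centered Gaussian density with covariance $\Sigma_v/n$.

\begin{lem}\label{l:F}
For $P(v)\leq Q$ and $|u|\leq Qn^{-1/2}$,
\[
F_k(u,v)=\gamma_v(u)\exp\Big(\frac{G(v)-kP(v)}2+\mathcal E(u,v)\Big),
\]
where $\mathcal E$ and its first two derivatives in $v$ are bounded by $Qn^{-1/2}$.
\end{lem}

\begin{proof}
Put $\Delta(x,y)=I(x)+I(y)-W(x-y)$. Let $x=\nabla\Lambda(u+v)$, $y=\nabla\Lambda(u-v)$ and $z=x-y$. In this proof each error term is $O(Qn^{-1/2})$ together with two $v$-derivatives, by Taylor's formula and Lemma \ref{l:mod}. Lemma \ref{l:clt} gives
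\[
\ln F_k=\frac d2\ln\frac n{2\pi}+\frac14\ln\det(A_vA_{-v})-\frac n2\Delta(x,y)-\frac12\big(nW(z)-U_k(z)\big)+\text{error}.
\]
At $u=0$ we have $z=\nabla\ov\Lambda(v)$ and $\nabla W(z)=v$. Hence $nW(z)-U_k(z)=kP(v)+\text{error}$.

At $u=0$ the function $\Delta$ and its gradient in $(x,y)$ vanish. The Hessians of its three terms there are $A_v^{-1}$, $A_{-v}^{-1}$ and $(A_v+A_{-v})^{-1}$. To first order, $x$ and $y$ move by $A_vu$ and $A_{-v}u$. Since
\[
A_v+A_{-v}-(A_v-A_{-v})(A_v+A_{-v})^{-1}(A_v-A_{-v})=2\Sigma_v^{-1},
\]
we get $n\Delta(x,y)=n\ip{\Sigma_v^{-1}u}u+\text{error}$. Finally, $\frac14\ln\det(A_vA_{-v})+\frac12\ln\det\Sigma_v=\frac12G(v)$.
\end{proof}

The first three $v$-derivatives of $\ln\gamma_v(u)$ are bounded by $Q(1+n|u|^2)$ when $P(v)\leq Q$. So if $P(\theta)\leq Q$ and $|u|,|v-\theta|\leq Qn^{-1/2}$, then
\begin{equation}\label{e:frozen}
F_k(u,v)=\gamma_\theta(u)\exp\Big(\frac{G(\theta)-kP(\theta)}2+O(Qn^{-1/2})\Big).
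\end{equation}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{t:main}]
Since $\beta(\mu^{*n})\geq1$, we may assume that $k=\kappa-\eta>0$. Choose $\theta$ with $G(\theta)/P(\theta)\geq\kappa-\eta/4$. Lemma \ref{l:mod} gives $G\leq Cd\ln(2+P)$, so $P(\theta)\leq Q$. Near $0$ the functions $G$ and $P$ are even, vanish at $0$ and have third derivatives bounded by $Q$, and $\nabla^2P(0)=4\,\Id$. So along each ray the ratio $G/P$ varies by at most $\eta/4$ within distance $1/Q$ of the origin. Moving $\theta$ outwards if necessary, we obtain
\[
P(\theta)\leq Q,\qquad G(\theta)-kP(\theta)\geq\tfrac\eta2P(\theta)\geq1/Q .
\]
Choose $\rho\leq Qn^{-1/2}$ with $\int_{B(0,\rho)}\gamma_\theta\geq1-1/n$. Define $g$ and $f$ on the images under $\nabla\Lambda$ of $B(\theta,\rho)$ and $B(-\theta,\rho)$ by
\[
\alpha_1(\xi)=e^a\gamma_\theta(\xi-\theta),\qquad\alpha_2(\zeta)=\gamma_\theta(\zeta+\theta),\qquad a=G(\theta)-kP(\theta)-Qn^{-1/2}.
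\]
By log-concavity of $\gamma_\theta$ we have $\alpha_1(u+v)\alpha_2(u-v)\leq e^a\gamma_\theta(u)^2$. Thus \eqref{e:adm} holds on these balls by \eqref{e:frozen}, for a suitable $Q$ in the definition of $a$. Elsewhere let $f$ and $-g$ equal a large constant. The pair is then $U_k$-admissible, and $Z_m(f,g)\geq e^a(1-1/n)^2>1$. So $\IC(1+k/n)$ fails.
\end{proof}

\subsection{Localization near two opposite tilts}

From now on $k=\kappa+\eta$ and $k'=\kappa+\eta/2$. We write $S(\theta,\rho)=\nabla\Lambda(B(\theta,\rho))$. For a pair $(f,g)$ let $m_1$ and $m_2$ be the probability measures proportional to $e^gm$ and $e^{-f}m$.

\begin{lem}\label{l:loc}
Let $e^{-Q}\leq\varepsilon\leq1$, and let $(f,g)$ be $U_k$-admissible with $Z_m(f,g)>1$. Then there are $\theta$ with $P(\theta)\leq Q$ and $\rho\leq Qn^{-1/2}$ such that $m_1(S(\theta,\rho))\geq1-\varepsilon$ and $m_2(S(-\theta,\rho))\geq1-\varepsilon$.
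\end{lem}

\begin{proof}
Put $\beta=1+k/n$, $b=1+k/(2n)$, $x'=x/\beta$ and $y'=y/\beta$. By convexity,
\[
nI(x/b)\geq nI(x')+n(\beta/b-1)\ip{x'}{\nabla I(x')}\geq nI(x')+\tfrac\eta4D(\theta_{x'}).
\]
As $Z_m(f,g)>1$, the density of $m_1\otimes m_2$ is at most $e^{U_k(x-y)}p(x)p(y)$. By Lemma \ref{l:glob} it is therefore at most
\[
\exp\Big(Q-n\Delta(x',y')-\tfrac\eta4D(\theta_{x'})-\tfrac\eta4D(\theta_{y'})\Big).
\]
The definition of $W$ gives, for every $w$,
\begin{equation}\label{e:w}
W(x'-y')\leq I(x'-w)+I(y'-w).
\end{equation}
In particular $\Delta\geq0$. Since $D(\theta_{x'})\geq I(x')\geq c|x'|-C$, the Lebesgue integral of $\exp(-\frac\eta8D(\theta_{x'}))$ is at most $e^Q$. By Markov's inequality there is a set $E$ with $(m_1\otimes m_2)(E)\geq1-\varepsilon/2$ on which $\theta_{x'},\theta_{y'}$ are moderate and $\Delta(x',y')\leq Q/n$.

On $E$, \eqref{e:w} and Lemma \ref{l:mod} give $Q/n\geq\ip w{\theta_{x'}+\theta_{y'}}-Q|w|^2$ for all $|w|=n^{-1/2}$. Also $|x-x'|,|y-y'|\leq Q/n$. Hence on $E$ the points $\theta_x,\theta_y$ are moderate and $|\theta_x+\theta_y|\leq\rho/2$, for some $\rho\leq Qn^{-1/2}$.

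By Fubini's theorem there is $y_0$ with $m_1\{x:(x,y_0)\in E\}\geq1-\varepsilon/2$. Put $\theta=-\theta_{y_0}$. Then $P(\theta)\leq Q$ by Lemma \ref{l:mod}, and $m_1(S(\theta,\rho/2))\geq1-\varepsilon/2$. The product of $S(\theta,\rho/2)$ and the complement of $S(-\theta,\rho)$ is disjoint from $E$. So this complement has $m_2$-measure at most $\varepsilon$.
\end{proof}

By \eqref{e:tail} there is $\rho_0\in[n^{-1/2},Qn^{-1/2}]$ with
\[
m(S(0,\rho_0))\geq1-\frac1n,\qquad\int_{|u|>\rho_0}(1+n|u|^2)\gamma_0(u)\,du\leq\frac1n .
\]
The next proof follows the transport proof of the Pr\'ekopa--Leindler inequality \cite{McC}, but keeps the deficit in the Jacobian. It uses Minty's parametrization of monotone graphs \cite{Min}. The volume element $\sqrt{\det\nabla T}$ that appears is the one studied in \cite{KMW}.

\begin{lem}\label{l:core}
Let $P(\theta)\leq Q$ and $\rho_0\leq\rho\leq Qn^{-1/2}$. For every $U_{k'}$-admissible pair,
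\[
\Big(\int_{S(\theta,\rho)}e^gdm\int_{S(-\theta,\rho)}e^{-f}dm\Big)^{1/2}\leq m(S(0,\rho))\exp\Big(-c\eta\min\big(1,(|\theta|-\rho)_+^2\big)\Big).
\]
\end{lem}

\begin{proof}
Denote the left side by $J$. Let $T$ be the Brenier map between the normalized restrictions of $\alpha_1$ to $B(\theta,\rho)$ and of $\alpha_2$ to $B(-\theta,\rho)$. Almost everywhere $T$ has a symmetric nonnegative derivative and satisfies the Jacobian equation \cite{McC}. Hence
\[
J=\int_{B(\theta,\rho)}\sqrt{\alpha_1(\xi)\,\alpha_2(T\xi)\det\nabla T(\xi)}\,d\xi .
\]
Put $u=(\xi+T\xi)/2\in B(0,\rho)$ and $v=(\xi-T\xi)/2\in B(\theta,\rho)$. Since $T$ is monotone, $\xi\mapsto u$ is injective and $v$ is a $1$-Lipschitz function of $u$. By Kirszbraun's theorem and a projection, we extend it to a $1$-Lipschitz map $v\colon B(0,\rho)\to B(\theta,\rho)$.

For almost every $\xi$ the chain rule gives $\nabla v(u)=(\Id-\nabla T)(\Id+\nabla T)^{-1}$, a symmetric matrix of norm at most $1$. Therefore
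\[
\frac{\det\nabla T}{\det\big(\frac12(\Id+\nabla T)\big)^2}=\det\big(\Id-(\nabla v)^2\big)\leq e^{-\|\nabla v\|_\HS^2}.
\]
Changing variables from $\xi$ to $u$ and using \eqref{e:adm}, we get
\begin{equation}\label{e:J}
J\leq\int_{B(0,\rho)}F_{k'}(u,v(u))\,e^{-\|\nabla v(u)\|_\HS^2/2}\,du .
\end{equation}
By the definition of $\kappa$,
\begin{equation}\label{e:gap}
G(v)-k'P(v)\leq-\tfrac\eta2P(v)\leq-c\eta\min(|v|^2,1).
\end{equation}

\textbf{Case 1.} ($|\theta|\geq n^{-1/5}$)\\
By \eqref{e:frozen}, \eqref{e:J} and \eqref{e:gap} we have $J\leq\exp(-c\eta\min(|\theta|^2,1)+Qn^{-1/2})$. The first term in the exponent is at least $c\eta n^{-2/5}$ in absolute value. It absorbs the second term and the factor $m(S(0,\rho))\geq1-1/n$.

\textbf{Case 2.} ($|\theta|<n^{-1/5}$)\\
Now $|v|\leq2n^{-1/5}$. Let $M(u)=\frac12\nabla_v^2\ln\gamma_v(u)|_{v=0}$, so that $\|M(u)\|\leq Q(1+n|u|^2)$. Since $\gamma_v$ is even in $v$ and has integral $1$, we have $\int_{\R^d}M\gamma_0=0$. The function $\mathcal E$ is also even in $v$, so $|\mathcal E(u,v)-\mathcal E(u,0)|\leq Qn^{-1/2}|v|^2$. For $|u|\leq\rho$, Lemma \ref{l:F} and \eqref{e:gap} give
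\[
\frac{F_{k'}(u,v)}{q(u)}\leq1+\ip{M(u)v}v-c\eta|v|^2,
\]
because the remaining errors are at most $Qn^{-1/5}|v|^2$. The right side is at least $1/2$. Moreover $\|\nabla v\|_\HS^2\leq d$, and $e^{-t/2}\leq1-t/(3d)$ on $[0,d]$. Let $\pi$ be the probability measure on $B(0,\rho)$ with density proportional to $q$. Then \eqref{e:J} yields
\[
\frac J{m(S(0,\rho))}\leq1+\int\Big(\ip{Mv}v-c\eta|v|^2-\frac{\|\nabla v\|_\HS^2}{6d}\Big)d\pi .
\]
On the ball, the density of $\pi$ is $\gamma_0\cdot(1+O(Qn^{-1/2}))$. Consequently $\|\int M\,d\pi\|\leq Qn^{-1/2}$. The restriction of $\gamma_0$ to a convex set has Poincar\'e constant at most $1/n$, so $\pi$ has Poincar\'e constant at most $2/n$. With $\bar v=\int v\,d\pi$ and $s^2=\int|v-\bar v|^2d\pi$ we obtain $\int\|\nabla v\|_\HS^2d\pi\geq ns^2/2$ and
\[
\int\ip{Mv}v\,d\pi\leq Qn^{-1/2}|\bar v|^2+Qs(|\bar v|+s)\leq Qn^{-1/2}|\bar v|^2+Qn^{1/2}s^2 .
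\]
The gradient term absorbs $Qn^{1/2}s^2$, and half of $c\eta\int|v|^2d\pi$ absorbs $Qn^{-1/2}|\bar v|^2$. Thus $J/m(S(0,\rho))\leq1-\frac c2\eta\int|v|^2d\pi$. It remains to note that $|v|\geq(|\theta|-\rho)_+$.
\end{proof}

\subsection{The upper bound}

When $\theta$ is close to $0$, Lemma \ref{l:core} leaves no margin for the mass outside the ball, however small that mass is. To deal with it we use the fast growth of small sets. Put $M_0=2^{12}$.

\begin{defi}
The pair $(m,U)$ is \emph{expanding below $\delta$} if for all $r>0$ and all measurable sets $A,A'$ with $A+B_U(r)\subset A'$ and $m(A')\leq\delta$,
\[
m(A)\leq e^{-r}(1+\sqrt r)^{-M_0}\,m(A').
\]
\end{defi}

\begin{lem}\label{l:exp}
The pair $(m,U_k)$ is expanding below some $\delta\in[e^{-Q},1/10]$.
\end{lem}

\begin{proof}
\textbf{Case 1.} (large $r$)\\
We push $A$ radially towards the origin, a device also used in \cite{LW}. Let $r\geq1$, $b=1+k/(2n)$ and $s=n^{-2}$. Let $\|\cdot\|$ be the norm whose unit ball is $K=\{z:nW(z/b)\leq r\}$. Then $B(0,cn^{-1/2})\subset K$ and $(1+2s)K\subset B_{U_k}(r)$. If $A$ contained a point with $\|x\|\leq1+s$, then $A'$ would contain $sK$, whose measure is at least $e^{-Q}$. We take $\delta$ smaller than this bound, so that $\|x\|>1+s$ on $A$.

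Put $z=x/\|x\|$. The map $x\mapsto x-z$ sends $A$ injectively into $A'$. It is a translation on each ray, and its Jacobian in polar coordinates is $(1-1/\|x\|)^{d-1}\geq e^{-Q}$. Log-concavity gives $p(x-z)p(z)\geq p(x)p(0)$. By Lemma \ref{l:glob},
\[
p(x-z)\geq p(x)\exp\big(bnI(z/b)-Q\big).
\]
For $\theta=\nabla W(y)$ we have $I(y)\geq\ip\theta y-\Lambda(\theta)=W(y)+\Lambda(-\theta)$. If $|\theta|\leq c$, then $W(y)\leq P(\theta)\leq C|\theta|^2\leq C\Lambda(-\theta)$. Otherwise $\Lambda(-\theta)\geq c$. So $I\geq W+c\min(W,1)$. Since $nW(z/b)=r$, we conclude that
\[
m(A')\geq m(A)\exp\Big(r+\frac{\eta r}{2n}+c\min(r,n)-Q\Big).
\]
This gives the claim for all $r\geq r_1$, for some $r_1\leq Q$. Indeed, $M_0\ln(1+\sqrt r)+Q$ is dominated by the third term in the exponent when $r_1\leq r\leq n^3$, and by the second when $r\geq n^3$.

\textbf{Case 2.} ($r\leq r_1$)\\
Write $\delta=e^{-\ell_0}$, where $4+\ln(2d)\leq\ell_0\leq Q$. Let $E$ be a Borel set with $m(E)=e^{-\ell}\leq\delta$. By \eqref{e:tail}, the radius $R=C\sqrt d(\sqrt{\ell/n}+\ell/n)$ satisfies $m(|x|>R)\leq e^{-\ell}$. Proposition \ref{p:bob} gives
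\[
m^+(E)\geq\frac{\ell-2}{2R}\,m(E)\geq c\sqrt{n\ell_0/d}\;m(E).
\]
The set $B_{U_k}(r)$ contains $B(0,c\sqrt{r/n})$. Integrating the last inequality along the Euclidean neighbourhoods of $A$, we get $m(A')\geq m(A)\exp(c\sqrt{\ell_0r/d})$. It suffices to choose $\ell_0\leq Q$ so large that $c\sqrt{\ell_0/d}\geq\sqrt{r_1}+M_0$.
\end{proof}

The following proposition holds for an arbitrary probability measure $m$.

\begin{prop}\label{p:glue}
There is a universal $c_0>0$ with the following property. Let $U$ be an even cost, let $0<\delta,\lambda\leq1/10$ and $\varepsilon=c_0(\lambda\delta^2)^3$. Assume that $(m,U)$ is expanding below $\delta$, and that $(m_S,(1+\lambda)U)$ has property $(\tau)$ for some set $S$. If $(f,g)$ is $U$-admissible and the complement of $S$ has measure at most $\varepsilon$ under each of $m$, $m_1$ and $m_2$, then $Z_m(f,g)\leq1$.
\end{prop}

\begin{proof}
Adding a constant to both functions, we may assume that $0$ is a median of $f$ under $m$. Put $\omega=\lambda\delta^2$ and, for $t>0$,
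\[
\varphi(t)=m(g>t)+m(f<-t),\qquad\Phi(t)=m(f>t)+m(g<-t).
\]
Since $g\leq f$, we have $\varphi\leq\Phi$. Let $t_*=\inf\{t>0:\Phi(t)\leq\delta\}$. Admissibility gives $\{g>t+r\}+B_U(r)\subset\{f>t\}$ and $\{f<-t-r\}+B_U(r)\subset\{g<-t\}$. Hence
\begin{equation}\label{e:lev}
\varphi(t+r)\leq e^{-r}(1+\sqrt r)^{-M_0}\Phi(t)\qquad(t>t_*,\ r>0).
\end{equation}
Let $f_L,g_L$ be the truncations of $f,g$ to $[-L,L]$. They form an admissible pair, and $0$ is a median of $f_L$.

\textbf{Step 1.} We show that for $t_*<L\leq\infty$,
\begin{equation}\label{e:gain}
Z_L:=Z_{m_S}(f_L,g_L)\leq\exp\big(-c\,\omega\min(t_*,1)^2\big).
\end{equation}
Let $a_1=\int e^{g_L}dm_S$ and $a_2=\int e^{-f_L}dm_S$. Let $H_1,H_2$ be the entropies of the densities $e^{g_L}/a_1$ and $e^{-f_L}/a_2$ with respect to $m_S$. Jensen's inequality gives $\int e^{(1+\lambda)g_L}dm_S\geq a_1^{1+\lambda}e^{\lambda H_1}$, and likewise for $-f_L$. By the assumption on $m_S$,
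\[
Z_L^{1+\lambda}e^{\lambda(H_1+H_2)}\leq1 .
\]
So $Z_L=e^{-\lambda s^2}$ for some $s\geq0$, and $H_1+H_2\leq2s^2$. If $s\geq1/20$, then \eqref{e:gain} holds.

Suppose that $s<1/20$. By Pinsker's inequality both densities are within $2s$ of $1$ in $L^1(m_S)$. The sets $\{f_L\geq0\}$ and $\{f_L\leq0\}$ have $m_S$-measure at least $1/3$, so $|1/a_2-1|\leq6s$. Since $a_1a_2=e^{-\lambda s^2}$, also $|a_1-1|\leq Cs$. Therefore
\[
\int\big(\min(|f_L|,1)+\min(|g_L|,1)\big)dm_S\leq Cs .
\]
If $t_*>0$, then $\Phi(t_*/2)>\delta$, and the left side is at least $\min(t_*/2,1)(\delta-2\varepsilon)$. This proves \eqref{e:gain}.

\textbf{Step 2.} Let $t_0=2^{-10}$ and $t_*<L<t_0$. Choose $a\in[-L,L]$ with $e^aa_1=e^{-a}a_2=\sqrt{Z_L}$. We have $2\sqrt{Z_m(f,g)}\leq\int(e^{a+g}+e^{-a-f})dm$. Write $e^g-e^{g_L}$ and $e^{-f}-e^{-f_L}$ as integrals over levels, and use $e^{a+g_L}+e^{-a-f_L}\leq2\cosh(2L)$ outside $S$. This gives
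\begin{equation}\label{e:split}
2\sqrt{Z_m(f,g)}-2\leq-2m(S)\big(1-\sqrt{Z_L}\big)+C\varepsilon L^2+\mathcal R(L),
\end{equation}
where
\[
\mathcal R(L)=\int_L^\infty\big(e^{t+L}\varphi(t)-e^{-t-L}\Phi(t)\big)dt .
\]

\textbf{Step 3.} Put $w(t)=t^2\Phi(t)$. We show that
\begin{equation}\label{e:R}
\mathcal R(L)\leq8w(L)-16w(2L)\qquad(t_*<L<t_0).
\end{equation}
For $L\leq t\leq2t_0$ the integrand is at most $5t\Phi(t)-\frac12(\Phi(t)-\varphi(t))$. Let $L\leq s<t_0$ and use \eqref{e:lev} with $r=s^2$. Since
\[
1-(1+s)^{-M_0}\geq\frac{M_0s}{1+M_0s}\geq\frac s{2t_0},
\]
we get
\[
\int_s^{2s}(\Phi-\varphi)\geq\int_s^{2s-r}\big(\Phi(t)-\varphi(t+r)\big)dt-r\Phi(s)\geq\frac{w(2s)}{16t_0}-w(s).
\]
So the interval $[s,2s]$ contributes at most $8w(s)-32w(2s)$ to $\mathcal R(L)$. Let $L'$ be the first of the numbers $2L,4L,\dots$ which is at least $t_0$. By \eqref{e:lev}, the interval $[L',\infty)$ contributes at most
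\[
2\Phi(L')\int_0^\infty(1+\sqrt r)^{-M_0}dr=\frac{4\Phi(L')}{(M_0-1)(M_0-2)}\leq w(L').
\]
Summing over the dyadic intervals gives \eqref{e:R}.

\textbf{Step 4.} If $t_*=0$, let $L\to0$ in \eqref{e:split} and use \eqref{e:gain} and \eqref{e:R}. This gives $Z_m(f,g)\leq1$.

Let $t_*>0$. Choose an integer $N$ with $c_1\omega/2<2^{-N}\leq c_1\omega$, where $c_1$ is a small universal constant. If $2^{N+1}t_*\geq t_0$, then $t_*\geq cc_1\omega$. In this case \eqref{e:gain} with $L=\infty$ gives
\[
Z_m(f,g)\leq(1-\varepsilon)^{-2}\exp(-cc_1^2\omega^3),
\]
which is at most $1$ if $c_0$ is small compared with $c_1^2$.

Otherwise the levels $L_j=2^{j+1}t_*$, $0\leq j\leq N$, all lie in $(t_*,t_0)$. By \eqref{e:R}, either $\mathcal R(L_j)\leq0$ for some $j<N$, or $w(L_{j+1})\leq w(L_j)/2$ for all $j<N$. In the second case $\mathcal R(L_N)\leq8\cdot2^{-N}w(L_0)$. In both cases there is a level $L=L_j$ with $\mathcal R(L)\leq32c_1\omega t_*^2$. For this level \eqref{e:gain} and \eqref{e:split} give
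\[
2\sqrt{Z_m(f,g)}-2\leq\omega t_*^2\big(-c+Cc_0c_1^{-2}+32c_1\big).
\]
The right side is negative if we choose first $c_1$ and then $c_0$ small enough.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:main}]
We must show that $(m,U_k)$ has property $(\tau)$. Put $\lambda=\eta/(4n)$. Since $W$ is convex and $W(0)=0$,
\[
U_{k'}\geq\frac{n+k}{n+k'}\,U_k\geq(1+\lambda)U_k .
\]
Take $\delta$ from Lemma \ref{l:exp} and let $\varepsilon=c_0(\lambda\delta^2)^3\geq e^{-Q}$. Suppose that some $U_k$-admissible pair has $Z_m(f,g)>1$. Take $\theta$ and $\rho$ from Lemma \ref{l:loc}. By \eqref{e:tail} we may enlarge $\rho$, keeping $\rho\leq Qn^{-1/2}$, so that $\rho\geq\rho_0$ and $m(S(0,\rho))\geq1-\varepsilon$.

If $|\theta|\geq2\rho$, then Lemma \ref{l:core} and $\rho^2\geq1/n$ give
\[
Z_m(f,g)\leq(1-\varepsilon)^{-2}e^{-c\eta/n}<1,
\]
a contradiction.

If $|\theta|<2\rho$, put $S=S(0,3\rho)$. Its complement has measure at most $\varepsilon$ under $m$, $m_1$ and $m_2$. Lemma \ref{l:core}, with centre $0$ and radius $3\rho$, says that $(m_S,U_{k'})$ has property $(\tau)$. Hence so does $(m_S,(1+\lambda)U_k)$. Proposition \ref{p:glue} now gives $Z_m(f,g)\leq1$, again a contradiction.
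\end{proof}

\end{document}
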